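# Recovering Communities with a Margin from Random Seed Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many random seeds are needed to recover a community with a margin in an arbitrary graph. A set has margin $\gamma$ if the fraction of edges that each member sends into it exceeds the fraction sent by each non-member by at least $\gamma$. Its conductance may be close to 1. Suppose that the walk matrix restricted to the set has at most $r$ eigenvalues above $\gamma^2-\epsilon$. For fixed $\gamma$ and $\epsilon$, and given the set's volume and margin thresholds, we recover it from $s$ independent degree-proportional seeds with expected relative error $O(r/s)$. The running time is polynomial in $s$ and the volume of the set. When $r=1$, a constant number of seeds gives exact recovery with probability 0.9. Examples in multigraphs show that the rate $r/s$ is optimal for $2\le r\le s$, and that $\gamma^2$ cannot be replaced by any larger number.

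**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; H.3.3 [Information Systems]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** community finding, seed sets, overlapping communities, threshold rank, semidefinite programming

## 1. INTRODUCTION

A community is hidden in a large graph, and we are shown a few of its members at random. How many must we see before we can name the rest, and can we do so without reading the whole graph?

Andersen and Lang [2] isolated seed set expansion as a problem of its own. Building on Spielman and Teng [20], they proved that a random walk from random members of a low-conductance target yields some set of low conductance. They cautioned that this set need not resemble the target unless something is assumed about the communities inside the target. Their experiments, however, measured how accurately the target was recovered, as have later experiments [13]. They also found that a seed set often lies in several nested communities.

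Later local algorithms improved the conductance of the output and the running time [1, 4]. Recovery of the target itself has been proved when it has small conductance and is well connected inside [17, 21]. Kapralov and Kochetkova [12] recently did this in sublinear time for an induced expander with a sufficiently sparse boundary. These assumptions exclude a target made of several subcommunities. They also exclude heavily overlapping communities, since a vertex that divides its edges among ten communities keeps only a tenth of them in each.

A second line of work handles overlap by assuming a gap between the attachment of members and that of non-members [5, 7, 16]. Those algorithms rely on density: a few members reach most of the community in one or two hops. This fails for a large community of bounded degree.

We give one guarantee that covers sparse, overlapping and nested communities. Say that $C$ has *margin* $\gamma$ if, for some threshold $\alpha\ge\gamma$, every member sends at least an $\alpha$ fraction of its edges into $C$, and every non-member sends at most an $\alpha-\gamma$ fraction. Fix $0<\epsilon\le\gamma^2$, and suppose that the walk matrix restricted to $C$ has at most $r$ eigenvalues above $\gamma^2-\epsilon$. Seeds are drawn independently from $C$ with probability proportional to degree. The error of an output $X$ is $\mathrm{Vol}(X\triangle C)/\mathrm{Vol}(C)$. We prove the following.

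- Given $\alpha,\gamma,\epsilon$ and $\mathrm{Vol}(C)$, a local algorithm turns $s$ seeds into a set with expected error at most $60r/(\gamma^2\epsilon^2s)$. Its running time is polynomial in $\mathrm{Vol}(C)$, $s$ and $1/\epsilon$, with an absolute exponent (Theorem 1). If a bound on $r$ is given, the volume and $\alpha$ need not be (Theorem 3).
- If $r=1$, then given $\alpha,\gamma,\epsilon$, the set $C$ is recovered exactly with probability 0.9 from $O(\gamma^{-2}\epsilon^{-4})$ seeds (Theorem 4).
- For $2\le r\le s$, every algorithm has error $\Omega(r/s)$ in the worst case. For every rational $\gamma<1$, no bounded number of seeds suffices once the second eigenvalue may exceed $\gamma^2$ by any fixed amount. These examples are multigraphs (Theorem 2).

In a $d$-regular graph the statement is simple. Suppose that members have at least $d_{\rm in}$ neighbors in $C$, and non-members have at most $d_{\rm out}$. Then the number of seeds is governed by the number of adjacency eigenvalues of $G[C]$ above a level just below
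$$(d_{\rm in}-d_{\rm out})^2/d .$$
Nothing is assumed about the edges outside $C$.

The main step is an inequality. It says that if we are uncertain about a community with a margin, then much of our uncertainty is shared by distant vertices, so a random seed removes a definite part of it. A minimax argument turns this into an algorithm that uses one seed at a time.

Passing from local to global correlation, and then conditioning, is the method of [6, 9, 11]. There the spectral assumption concerns the whole graph, and the running time grows exponentially with the number of conditioning steps. The whole spectrum is also used in [14], where a Markov chain is started from samples. Here only the spectrum of the unknown community matters, and each seed costs polynomial time. The use of minimax to turn a Bayesian progress bound into an algorithm follows work on the information ratio [15].

### 1.1 Discussion of the assumptions

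Some assumption must say where $C$ ends. A margin says that $C$ reproduces itself. If all of $C$ is used as the seed set, then after one walk step the degree-normalized probability drops by $\gamma/\mathrm{Vol}(C)$ at the boundary of $C$. It is a form of the gap assumption of [5, 16], measured against the degree of a vertex and not against the size of the community.

The number $r$ measures the communities inside $C$, in the way that the caution in [2] calls for. A target made of $r$ weakly linked expanders has $r$ large eigenvalues. It may lie inside a larger community, and it may overlap any number of others.

For example, let the graph be $d$-regular with $d=Ld_{\rm in}$, let $C$ induce a $d_{\rm in}$-regular Ramanujan graph, and let $d_{\rm out}\le d_{\rm in}/2$. If $d_{\rm in}\ge256L^2$, then $r=1$ with $\gamma=1/(2L)$ and $\epsilon=\gamma^2/2$. So $C$ is recovered exactly from a number of seeds that depends only on $L$, although a $1-1/L$ fraction of its edges leave it. We know of no earlier guarantee for such communities in arbitrary graphs.

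Theorem 1 relaxes both assumptions. The margin may be violated, and the error then grows in proportion to the total violation. The eigenvalues may be those of any subgraph of $G[C]$ that still provides the margin, so extra cliques inside $C$ need not be counted.

Our algorithm solves semidefinite programs, and the polynomial in its running time has large degree. It is much slower than the walks of [2], and we report no experiments.

## 2. RECOVERY METHODS

Sections 2.1 and 2.2 give the definitions. Section 2.3 proves the main inequality. Section 2.4 uses it to learn a community inside a given candidate set, and Section 2.5 finds a small candidate set. Section 2.6 combines the two steps.

### 2.1 Notation

Graphs are undirected, and may have loops and parallel edges. The adjacency matrix $A$ is symmetric with nonnegative integer entries. The degree is $d(u)=\sum_vA_{uv}\ge1$, the matrix $D$ is the diagonal matrix of degrees, and $P=D^{-1}A$. Degrees always refer to the whole graph.

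We write $\mathrm{Vol}(X)=\sum_{u\in X}d(u)$, and $A(X,X')$ for the sum of the entries of $A$ in $X\times X'$. The cutsize is $|\partial(X)|=A(X,\bar X)$. For vectors, matrices and numbers,
$$\langle f,g\rangle=\sum_ud(u)f_ug_u,\qquad \|f\|^2=\langle f,f\rangle,\qquad M\bullet M'=\sum_{u,v}M_{uv}M'_{uv},\qquad x_+=\max(x,0).$$

An algorithm may look up a degree in unit time, and may read the edges at $u$ in time $d(u)$. Numerical parameters are rational, and we suppress polynomial dependence on their bit length.

### 2.2 Margins and backbones

Fix $0<\gamma\le\alpha\le1$ and $0<\epsilon\le\gamma^2$, and let
$$\mu=\gamma^2-\epsilon .$$
Note that $0\le\mu<1$ and $\epsilon\le1-\mu$.

A *backbone* of $C$ is a symmetric matrix $H$ supported on $C\times C$, with $0\le H_{uv}\le A_{uv}$. Its *eigenvalues* are those of $D^{-1/2}HD^{-1/2}$ on $C$, and they lie in $[-1,1]$. Its *defect* is
$$\sum_{u\in C}\big(\alpha d(u)-H(u,C)\big)_+\;+\;\sum_{u\notin C}\big(A(u,C)-(\alpha-\gamma)d(u)\big)_+ .$$

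Let $r\ge1$ be an integer. We call $C$ an *$(r,\zeta)$-community* if it has a backbone with defect at most $\zeta\,\mathrm{Vol}(C)$ and at most $r$ eigenvalues greater than $\mu$. The sets in the introduction are the case where $\zeta=0$ and $H$ contains all edges inside $C$. Our bounds are stated in terms of
$$N=\frac{r(1-\mu)^2}{\gamma^2\epsilon^2},\qquad\text{which satisfies}\qquad r\le N\le\frac r{\gamma^2\epsilon^2}.$$

### 2.3 Uncertain communities

Fix a nonempty candidate set $U$ and a number $k\ge1$. We describe uncertainty about a community inside $U$ by a point $\omega=(p,Y,B,Z,Q)$, consisting of a vector and four symmetric matrices indexed by $U$. One may think of $p_u$ as the probability that $u$ is a member, of $Y_{uv}$ as the probability that $u$ and $v$ both are, and of $B$ as the expected backbone. No actual distribution is required.

Let $\mathcal F$ be the set of points that satisfy, for all $u,v\in U$,
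$$Y_{uu}=p_u,\qquad (p_u+p_v-1)_+\le Y_{uv}\le\min(p_u,p_v),\qquad Y\succeq pp^{\mathsf T},\tag{1}$$
$$0\le B_{uv}\le A_{uv}Y_{uv},\qquad \sum_ud(u)p_u\le k,\tag{2}$$
$$B\preceq\mu\,\mathrm{diag}\big(d(u)p_u\big)+Z,\qquad Z_{uv}^2\le d(u)d(v)Y_{uv}Q_{uv},\qquad 0\le Q_{uv}\le12\,\mathrm{Vol}(U).\tag{3}$$
This set is compact and convex, and $0\le p_u\le1$ on it. Define the convex functions $\rho(\omega)=\sum_{u,v}Q_{uv}$ and
$$\mathrm{def}(\omega)=\sum_u\Big(\alpha d(u)p_u-\sum_vB_{uv}\Big)_++\sum_u\Big(\sum_vA_{uv}(p_v-Y_{uv})-(\alpha-\gamma)d(u)(1-p_u)\Big)_+ .$$

Every set $C'\subseteq U$ of volume at most $k$, together with a backbone $H$, gives a *true point* of $\mathcal F$. Take $p=1_{C'}$, $Y=pp^{\mathsf T}$ and $B=H$. On $C'\times C'$, let $D^{-1/2}ZD^{-1/2}$ be the positive semidefinite part of $D^{-1/2}HD^{-1/2}-\mu I$, and let $Z$ vanish elsewhere. Put $Q_{uv}=Z_{uv}^2/(d(u)d(v))$, which is at most 1.

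At a true point, $\mathrm{def}$ is the part of the defect that comes from vertices of $U$. If $H$ has at most $r$ eigenvalues above $\mu$, then $\rho\le r(1-\mu)^2$.

The constant $\gamma^2$ comes from the following inequality for a single edge. Let
$$g(p)=\sqrt{\min(p,2\gamma)},\qquad c(p)=(1-p)\big(2p-g(p)^2\big)\ge0 .$$

**Lemma 1.** *Let $p,p'\in(0,1]$ and $0\le b\le y\le\min(p,p')$. Put $K=y-pp'$ and $\bar p=(p+p')/2$. Then*
$$\frac{g(p)g(p')}{pp'}\,Kb\;\ge\;2\gamma\big[(1-\bar p)b+\bar py-pp'\big]-\frac{\gamma^2}2\big(c(p)+c(p')\big).$$

*Proof.* Both sides are affine in $b$, so we check $b=0$ and $b=y$. At $b=0$ the right side is nonpositive, because $\bar py\le\max(p,p')\min(p,p')=pp'$.

At $b=y$ the bracket equals $K$. Assume $p\ge p'$, and write $g=g(p)$, $g'=g(p')$ and $h=gg'/(pp')$. The left side is $hyK$. There are three cases.

If $K\le0$, then $0\le hy\le gg'\le2\gamma$, so $hyK\ge2\gamma K$.

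If $K>0$ and $p'\ge2\gamma$, then $hy\ge gg'=2\gamma$, and again $hyK\ge2\gamma K$.

Finally, let $K>0$ and $p'<2\gamma$, so that $g'^2=p'$. Since $y\le p'$, we have $K\le(1-p)y$, and in particular $p<1$. Put $x=g'/g\le1$ and $w=(1-p)/h=(1-p)px$. Then
$$hyK\ge K^2/w\ge2\gamma K-\gamma^2w .$$
Since $g^2\le p$,
$$2px\le2p-p(1-x^2)\le2p-g^2(1-x^2)=2p-g^2+p'.$$
Multiplying by $1-p$ gives $2w\le c(p)+(1-p)p'\le c(p)+c(p')$. □

For $\omega\in\mathcal F$, let $K=Y-pp^{\mathsf T}$ be the covariance matrix, and define
$$T=\sum_ud(u)p_u(1-p_u),\qquad \Gamma=\sum_{v:\,p_v>0}\ \sum_ud(u)d(v)\frac{K_{uv}^2}{p_v}.$$
The first quantity is the total variance. We will see that $\Gamma/k$ is the amount of variance that one seed removes.

**Lemma 2.** *Every $\omega\in\mathcal F$ satisfies*
$$\gamma\epsilon\,T\le\sqrt{\rho(\omega)\,\Gamma}+2\gamma\,\mathrm{def}(\omega).$$

*Proof.* If $p_u=0$, then row $u$ of each of $Y,K,B,Z$ vanishes. So we restrict all sums to vertices with $p_u>0$. Define the test matrix
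$$R_{uv}=\frac{g(p_u)g(p_v)}{p_up_v}K_{uv}.$$
It is positive semidefinite because $K$ is. Put
$$T'=\sum_ud(u)p_uR_{uu}=\sum_ud(u)(1-p_u)g(p_u)^2 .$$
Since $g(p)^2\ge\gamma p$, we have $T'\ge\gamma T$. We bound $B\bullet R$ from below using the margin, and from above using the spectrum.

Write $B_{uv}=A_{uv}b_{uv}$ with $0\le b_{uv}=b_{vu}\le Y_{uv}$. Let $e_u$ and $e'_u$ be the two terms that $u$ contributes to $\mathrm{def}(\omega)$. Then
$$\sum_vA_{uv}b_{uv}\ge\alpha d(u)p_u-e_u,\qquad \sum_vA_{uv}(p_v-Y_{uv})\le(\alpha-\gamma)d(u)(1-p_u)+e'_u .$$
Multiply the first inequality by $1-p_u$ and the second by $p_u$, subtract, and sum over $u$. The threshold $\alpha$ cancels, leaving
$$\sum_{u,v}A_{uv}\big[(1-p_u)b_{uv}+p_uY_{uv}-p_up_v\big]\ge\gamma T-\mathrm{def}(\omega).$$
By symmetry in $u$ and $v$, the bracket may be replaced by the bracket in Lemma 1. Sum Lemma 1 with weights $A_{uv}$, and use $\sum_ud(u)c(p_u)=2T-T'$. This gives
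$$B\bullet R\ge2\gamma\big(\gamma T-\mathrm{def}(\omega)\big)-\gamma^2(2T-T')=\gamma^2T'-2\gamma\,\mathrm{def}(\omega).$$

On the other hand, (3) gives $B\bullet R\le\mu T'+Z\bullet R$. Since $g(p)^2\le p$ and $Y_{uv}\le p_u$, we have $Y_{uv}R_{uv}^2\le K_{uv}^2/p_v$. So by (3) and Cauchy–Schwarz,
$$Z\bullet R\le\sum_{u,v}\sqrt{Q_{uv}}\,\sqrt{d(u)d(v)Y_{uv}R_{uv}^2}\le\sqrt{\rho(\omega)\,\Gamma}.$$
The two bounds give $(\gamma^2-\mu)T'\le\sqrt{\rho(\omega)\Gamma}+2\gamma\,\mathrm{def}(\omega)$, and the lemma follows from $T'\ge\gamma T$. □

### 2.4 Using one seed at a time

The algorithm keeps an estimate $q\in[0,1]^U$ of the indicator vector of the community. Before it looks at the next seed, it prepares a *response table* $F$. The table contains a new estimate $f^v\in[0,1]^U$ for each possible seed $v\in U$, and an estimate $f^\perp\in[0,1]^U$ for a seed outside $U$.

For $\omega\in\mathcal F$, define
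$$\ell(f)=\sum_ud(u)\big[p_u(1-2f_u)+f_u^2\big],\qquad \ell_v(f)=\sum_ud(u)\big[Y_{uv}(1-2f_u)+p_vf_u^2\big],$$
$$\Lambda(F,\omega)=\ell(f^\perp)+\frac1k\sum_vd(v)\big[\ell_v(f^v)-\ell_v(f^\perp)\big].$$

An *observation* of $C'\subseteq U$ equals each $v\in C'$ with probability $d(v)/k$, and equals $\perp$ otherwise. At a true point for $C'$, we have $\ell(f)=\|1_{C'}-f\|^2$, and $\Lambda$ is the expected squared error of the table after one observation.

**Lemma 3.** *For every $q\in[0,1]^U$ and $\eta\in(0,1]$, there is a table $F$ such that, for all $\omega\in\mathcal F$,*
$$\Psi(F,\omega):=\Lambda(F,\omega)-(1-\eta)\ell(q)-\frac{2\eta}\epsilon\,\mathrm{def}(\omega)-\frac{\eta^2k}{4\gamma^2\epsilon^2}\,\rho(\omega)\le0 .$$

*Proof.* The function $\Psi$ is continuous and concave in $\omega$. It is convex in $F$, because $\sum_vd(v)p_v\le k$ makes the coefficient of every square nonnegative. For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum may be exchanged [18]. So it is enough to find a table for each fixed $\omega$.

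Take $f^\perp=p$, and $f^v_u=Y_{uv}/p_v$ when $p_v>0$. If $p_v=0$, then $\ell_v$ vanishes and $f^v$ is arbitrary. Completing squares gives $\ell(p)=T$, $\ell(q)=T+\|p-q\|^2$, and
$$\ell_v(f^v)-\ell_v(p)=-p_v\|f^v-p\|^2=-\sum_ud(u)K_{uv}^2/p_v .$$
Hence $\Lambda=T-\Gamma/k$, and $\Lambda-(1-\eta)\ell(q)\le\eta T-\Gamma/k$. By Lemma 2 and the inequality of arithmetic and geometric means,
$$\eta T\le\frac\eta{\gamma\epsilon}\sqrt{\rho\,\Gamma}+\frac{2\eta}\epsilon\,\mathrm{def}\le\frac\Gamma k+\frac{\eta^2k}{4\gamma^2\epsilon^2}\,\rho+\frac{2\eta}\epsilon\,\mathrm{def}.\qquad\square$$

The algorithm starts from $q_0=0$. In round $j$ it sets $q=q_{j-1}$ and $\eta=\eta_j=2/(j+1)$, and computes a table with $\max_\omega\Psi(F,\omega)\le\eta_j^2$. Section 4 shows that this takes polynomial time. It then reads one observation and lets $q_j$ be the corresponding entry of the table. After $s$ rounds it outputs $X=\{u:q_s(u)\ge1/2\}$.

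**Lemma 4.** *Let $C'\subseteq U$ have volume at most $k$, and a backbone with at most $r$ eigenvalues above $\mu$. Suppose that its true point has $\mathrm{def}\le\zeta'k$. After $s\ge1$ independent observations,*
$$\mathbb E\,\mathrm{Vol}(X\triangle C')\le\Big(\frac{20N}{s+1}+\frac{8\zeta'}\epsilon\Big)k .$$

*Proof.* Let $E_j=\mathbb E\|1_{C'}-q_j\|^2-2\zeta'k/\epsilon$. Evaluating $\Psi$ at the true point, and using $Nk\ge1$, gives
$$E_j\le(1-\eta_j)E_{j-1}+\tfrac54\eta_j^2Nk .$$
We claim that $E_j\le5Nk/(j+1)$. This holds for $j=1$ because $\eta_1=1$. For $j>1$, induction gives
$$E_j\le\frac{5Nk}{j+1}\Big(\frac{j-1}j+\frac1{j+1}\Big)\le\frac{5Nk}{j+1}.$$
Each vertex $u$ of $X\triangle C'$ contributes at least $d(u)/4$ to $\|1_{C'}-q_s\|^2$, which proves the lemma. □

### 2.5 Finding a candidate set

Let $C$ be an $(r,\zeta)$-community with backbone $H$ and $\mathrm{Vol}(C)\le k$. A walk may leave $C$ at almost every step, but the walks that stay still carry enough probability to be followed.

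Let $\nu=\mu+\epsilon/2$, let $t$ be the least integer with $\nu^t\le1/(256k^2)$, and put
$$\theta=\frac{\nu^t}{4tk},\qquad w_j(v,u)=\frac{P^j(v,u)}{d(u)} .$$
Since $\epsilon/2\le\nu\le1-\epsilon/2$, both $t$ and $1/\theta$ are polynomial in $k$ and $1/\epsilon$. The function $w_j$ is symmetric.

Let $P_H=D^{-1}H$, acting on vectors indexed by $C$. For $W\subseteq C$, let $\lambda(W)$ be the largest eigenvalue of $P_H$ restricted to $W$. By the Perron–Frobenius theorem, this is also the norm of the restriction, and it has a nonnegative eigenvector. For $v\in C$, let
$$C_v=\{u\in C:\ w_j(v,u)\ge\theta\text{ for some }0\le j\le t\}.$$
This set contains $v$. We call $v$ *good* if $\lambda(C_v)\ge\nu$.

**Lemma 5.** *The vertices of $C$ that are not good have volume at most $16\zeta k/(\gamma(1-\mu))$.*

*Proof.* Let $a=\nu^{3/4}$. Since $\sqrt\nu\le\gamma$,
$$\alpha-a\ge\gamma(1-\nu^{1/4})\ge\gamma(1-\nu)/4\ge\gamma(1-\mu)/8 .$$

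The set of $x\in[0,1]^C$ with $P_Hx\ge ax$ is nonempty, compact and closed under coordinatewise maximum. Let $x$ be its largest element, let $e=1-x$, and let $W$ be the support of $e$. Maximality has two consequences. First, $P_Hx=ax$ on $W$, since otherwise one coordinate could be raised. Second, $\lambda(W)<a$ if $W$ is nonempty, since otherwise a small multiple of the nonnegative eigenvector could be added to $x$.

Put $b_u=(\alpha-(P_H1)_u)_+$, so that $\langle b,1\rangle\le\zeta k$. On $W$ we have $P_He\ge\alpha-a-b+ae$. Therefore
$$a\|e\|^2\ge\langle e,P_He\rangle\ge(\alpha-a)\langle e,1\rangle-\zeta k+a\|e\|^2 .$$
It follows that the vertices with $x_v<1/2$ have volume at most $2\zeta k/(\alpha-a)$, which is within the stated bound.

Now let $x_v\ge1/2$. The walks of length $t$ from $v$ in the backbone have total weight $(P_H^t1)_v\ge a^t/2$. Those that visit $C\setminus C_v$ have weight at most $t\theta k=\nu^t/4\le a^t/4$. Those that stay in $C_v$ have weight at most $\lambda(C_v)^t\sqrt k$. Hence
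$$\lambda(C_v)^t\ge\frac{a^t}{4\sqrt k}\ge a^t\nu^{t/4}=\nu^t.\qquad\square$$

Call two vertices *close* if $w_j(v,v')\ge\theta^2$ for some $0\le j\le2t+1$. A truncated walk, as in [2, 20], finds all vertices close to $v$. Run $2t+1$ steps from $v$. At the start and after each step, delete the probability at every vertex where its ratio to the degree is below $\tau=\theta^2/(4t+4)$.

A walk step does not increase the maximum error in these ratios, so the total error is at most $(2t+2)\tau<\theta^2$. Thus every vertex close to $v$ appears in one of the supports. Each support has volume at most $1/\tau$.

**Lemma 6.** *From $s$ seeds, one can compute a set $U$ in time polynomial in $k$, $s$ and $1/\epsilon$, whose volume is also polynomial, such that $M=C\setminus U$ satisfies*
$$\mathbb E\,\mathrm{Vol}(M)\le\Big(\frac r{s+1}+\frac{16\zeta}{\gamma(1-\mu)}\Big)k,\qquad A(M,U)\le(1-\mu)\mathrm{Vol}(M)+\zeta k .$$

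*Proof.* Let $U_0$ be the union of the supports of the truncated walks from the seeds.

Suppose that $C_v$ and $C_{v'}$ share a vertex $u$, or are joined by an edge $uu'$. The inequalities
$$w_{i+j}(v,v')\ge w_i(v,u)\,d(u)\,w_j(u,v'),\qquad w_{i+1+j}(v,v')\ge w_i(v,u)\,A_{uu'}\,w_j(u',v')$$
show that $v$ and $v'$ are close. So a family of good vertices, no two of them close, gives a block diagonal principal submatrix of the backbone. Each block has an eigenvalue at least $\nu>\mu$. By interlacing, the family has at most $r$ members.

Imagine drawing one more seed. At most $r$ of the $s+1$ seeds are good and close to none of the others. By symmetry, the extra seed is one of these with probability at most $r/(s+1)$. Together with Lemma 5, this proves the first bound for every $U\supseteq U_0$.

For the second bound we use a flow computation, as in [3, 17]. Let $n=\lceil1/\epsilon\rceil$, and let $U$ minimize $n|\partial(W)|+\mathrm{Vol}(W)$ over all $W\supseteq U_0$. This is a minimum cut problem with source $U_0$, capacity $n$ on each edge, and an arc of capacity $d(u)$ from each $u\notin U_0$ to the sink.

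The flow value is at most $n\mathrm{Vol}(U_0)$. A search for an augmenting path stops at the first unsaturated sink arc. So it reads edges only at $U_0$ and at saturated vertices, whose total volume is at most $(n+1)\mathrm{Vol}(U_0)$. The same bound holds for $\mathrm{Vol}(U)$, and the whole computation takes polynomial time.

Comparing $U$ with $U\cup C$ gives $A(M,U)\le A(M,\bar C)+\epsilon\mathrm{Vol}(M)$. The defect bound gives $A(M,\bar C)\le(1-\alpha)\mathrm{Vol}(M)+\zeta k$. Finally, $1-\alpha+\epsilon\le1-\mu$. □

### 2.6 Communities from a random seed set

**Theorem 1.** *Let $C$ be an $(r,\zeta)$-community of volume $k$ in any graph. There is an algorithm that takes $\alpha,\gamma,\epsilon,k$ and $s\ge2$ independent degree-proportional seeds from $C$, runs in time polynomial in $k$, $s$ and $1/\epsilon$, and returns a set $X$ with*
$$\mathbb E\,\frac{\mathrm{Vol}(X\triangle C)}{\mathrm{Vol}(C)}\le\frac{60N}s+\frac{160\,\zeta}{\gamma\epsilon}.$$
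*The algorithm is not given $r$, $\zeta$ or the backbone.*

*Proof.* Use $s_0=\lfloor s/2\rfloor$ seeds to compute $U$ by Lemma 6, and condition on $U$. Let $C'=C\cap U$ and $M=C\setminus U$. Each remaining seed is an observation of $C'$ if we report a seed outside $U$ as $\perp$.

Restrict the backbone to $C'$. By interlacing, it has at most $r$ eigenvalues above $\mu$. Members of $C'$ lose a total weight of at most $A(M,U)$, and the non-members in $U$ gain no edges into the set. So the true point has
$$\mathrm{def}\le2\zeta k+(1-\mu)\mathrm{Vol}(M).$$
Apply Lemma 4 with $s_0$ observations. Add $\mathrm{Vol}(M)\le(1-\mu)\mathrm{Vol}(M)/\epsilon$ for the part of $C$ outside $U$, and average over $U$. The expected error is at most
$$\frac{20N}{s_0+1}+\frac{16\zeta}\epsilon+\frac{9(1-\mu)}\epsilon\Big(\frac r{s_0+1}+\frac{16\zeta}{\gamma(1-\mu)}\Big).$$
Since $r(1-\mu)/\epsilon\le N$ and $s_0+1\ge s/2$, the theorem follows. □

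The defect term lets the theorem apply to the low-conductance targets of [2], with no condition on individual vertices.

**Corollary 1.** *Let $|\partial(C)|\le\phi\,\mathrm{Vol}(C)$ and $0<\lambda\le1$. Suppose that the principal submatrix of $I-D^{-1/2}AD^{-1/2}$ on $C$ has at most $r$ eigenvalues below $\lambda$. Given $\lambda$, $\mathrm{Vol}(C)$ and $s\ge2$ seeds, the algorithm has expected error at most $60r/s+320\phi/\lambda$.*

*Proof.* Take $\alpha=\gamma=1$ and $\epsilon=\lambda$, with all edges inside $C$ as the backbone. Then $N=r$, and the defect is $2|\partial(C)|$. □

## 3. LOWER BOUNDS FROM THREE FAMILIES OF GRAPHS

We now show that both the rate and the location of the threshold are forced. In each example the target is random. The algorithm knows the graph and the distribution of the target, and has unlimited time. All possible targets in an example have the same volume $k$ and the same threshold $\alpha$.

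**Theorem 2.** *There are multigraphs and random targets with the following properties.*

1. *For any $\alpha,\gamma,\epsilon$ and $2\le r\le s$, the target is an $(r,0)$-community, and every algorithm with $s$ seeds has expected error at least $(r-1)/(4s)$.*
2. *For any rational $\gamma\in(0,1)$, any $\mu'>\gamma^2$ and any $s$, the target has margin $\gamma$, its restricted walk matrix has second eigenvalue at most $\mu'$, and every algorithm with $s$ seeds has expected error at least $1/4$.*
3. *If $1/\gamma$ is a prime power, then part 2 holds for arbitrarily large $k$ with $s=\Omega(\log k)$. The constant depends only on $\gamma$ and $\mu'$.*

We use one observation throughout. Suppose that, given the seeds, the target is uniform over at least two sets, any two of which differ in volume at least $h$. By the triangle inequality, every output differs from the target in expected volume at least $h/2$.

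### 3.1 Disjoint blocks

A block of weight $w$ is a component on $n$ vertices in which every adjacency entry equals $w$. Its walk matrix has one eigenvalue 1, and the others are 0.

Take one block of weight $s-r+1$, and $r-1$ pairs of blocks of weight 1. The target contains the first block and a random block from each pair. It is an $(r,0)$-community, and each small block has volume $k/s$.

A given pair receives no seed with probability $(1-1/s)^s\ge1/4$. Its two choices are then equally likely, and they differ in volume $2k/s$. Summing over the pairs proves part 1. □

### 3.2 The noisy cube

The vertices are the strings in $\{1,\dots,m\}^n$, with $m\ge2$. A walk step treats the coordinates independently, keeping each with probability $\gamma$ and otherwise resampling it uniformly. Clearing denominators gives a regular multigraph.

The target is $C_i=\{x:x_i=1\}$ for a uniformly random $i$. A step ends in $C_i$ with probability $\alpha=\gamma+(1-\gamma)/m$ from a member, and with probability $(1-\gamma)/m$ from a non-member. So the margin is $\gamma$.

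The walk matrix restricted to $C_i$ is $\alpha$ times the walk matrix on $n-1$ coordinates. Its second eigenvalue is $\alpha\gamma\le\gamma^2+1/m$, which is at most $\mu'$ for large $m$.

Take $n=m^s+1$. With probability $1-(1-m^{-s})^{m^s}\ge1-1/e$, some other coordinate also equals 1 in all the seeds. All such coordinates, and $i$ itself, are then equally likely to be the target's. Two targets differ in volume $2(1-1/m)k\ge k$. The expected error is at least $(1-1/e)/2>1/4$, which proves part 2. □

### 3.3 Matrices over a finite field

For part 3 we use the degree-two short code graph, studied for instance in [8]. Let $m=1/\gamma$. The vertices are the $l\times n$ matrices over $\mathbb F_m$. A step adds $xy^{\mathsf T}$, where $x\in\mathbb F_m^l$ and $y\in\mathbb F_m^n$ are uniform. At the character indexed by a matrix $J$, the eigenvalue of this walk is $\Pr[Jy=0]=m^{-\mathrm{rank}(J)}$.

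The target is $C_z=\{M:Mz=0\}$, where $z$ spans a uniformly random line in $\mathbb F_m^n$. Its volume is $k=m^{(l+1)n}$. Put $\beta=(1-1/m)m^{-l}$.

From a non-member, a step enters $C_z$ with probability $\beta$. From a member, it stays in $C_z$ if $y^{\mathsf T}z=0$, or if $y^{\mathsf T}z\ne0$ and $x=0$. These events have probabilities $1/m$ and $\beta$. So the margin is $\gamma$.

The restricted walk matrix is $P'/m+\beta I$, where $P'$ is the same walk on $l\times(n-1)$ matrices. Its second eigenvalue is $\gamma^2+\beta$. Fix $l$ so that this is at most $\mu'$.

If $s\le(n-2)/l$, the seeds have a common kernel of dimension at least 2, and all lines in it are equally likely. Two targets differ in volume $2(1-m^{-l})k\ge k$. The expected error is at least $1/2$, and letting $n$ grow proves part 3. □

## 4. IMPLEMENTATION

It remains to compute the tables of Section 2.4. The function $\Phi(F)=\max_{\omega\in\mathcal F}\Psi(F,\omega)$ is convex, and its minimum is at most 0 by Lemma 3. Its domain is a unit cube. The dimension and the Lipschitz constant are polynomial in $\mathrm{Vol}(U)$, $k$ and $1/\epsilon$.

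An approximate maximizer $\omega$ gives an approximate subgradient of $\Phi$. So projected subgradient descent reaches $\Phi(F)\le\eta^2$ after polynomially many maximizations, each to inverse polynomial accuracy. The iterates may be rounded to an inverse polynomial grid.

Each maximization is a semidefinite program, after adding variables for the terms of $\mathrm{def}$. The ellipsoid method optimizes over a convex set to any such accuracy in polynomial time, given a separation oracle, an enclosing ball, and an interior ball of inverse polynomial radius [10]. Our variables are polynomially bounded.

For the interior ball, eliminate the variables $Y_{uu}$, and the variables $B_{uv}$ with $A_{uv}=0$. Put $\pi=1/(2\mathrm{Vol}(U))$, and take
$$p_u=\pi,\qquad Y_{uv}=\pi^2\ \ (u\ne v),\qquad B_{uv}=A_{uv}Y_{uv}/2,\qquad Z=2D,\qquad Q_{uv}=5/\pi .$$
Every remaining constraint holds here with inverse polynomial slack.

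These time bounds hold whether or not the parameters describe the target correctly. If $U$ is empty, the algorithm returns the empty set.

### 4.1 Choosing parameters

Theorem 1 assumes that $\alpha$ and the volume are known. Both can be found by a search, using a few more seeds to test the results.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $C$ be an $(r,\zeta)$-community for some unknown $\alpha$, let $0<\delta<1$, and suppose $\zeta\le c_0\gamma\epsilon\delta$. Given $\gamma,\epsilon,r,\delta$ and $O\big((N+\log(1/\delta))/\delta\big)$ seeds, an algorithm with probability at least 0.9 stops in time polynomial in $\mathrm{Vol}(C)$, $r$, $1/\epsilon$ and $1/\delta$, and returns a set with error at most $\delta$.*

*Proof.* Let $\delta'=\delta/20$. Keep $\mu$ fixed and lower the margin to $\gamma-\epsilon/8$. This changes $\gamma$, $\epsilon$ and $N$ by constant factors only. The largest threshold of the form $\gamma+j\epsilon/8$ that is at most $\alpha$ now gives no larger defect than before. There are $O(1+(1-\gamma)/\epsilon)=O(\sqrt N)$ such thresholds in $[\gamma,1]$.

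Let $s$ be a sufficiently large constant times $N/\delta$. Go through the volumes $k=2^i(1+j/(100s))$, with $i\ge0$ and $0\le j<100s$, in increasing order. For each volume and each threshold, run the algorithm of Theorem 1 on the same $s$ seeds. Test the results on $s'$ fresh seeds. Return the first set that has volume at most $(1+\delta')k$ and misses at most $2\delta's'$ of the fresh seeds.

Let $k^*$ be the first volume that is at least $\mathrm{Vol}(C)$. Lemmas 5 and 6 need only this upper bound. A seed is within total variation distance $1/(100s)$ of an observation with parameter $k^*$, so all the seeds can be coupled to such observations except with probability 0.01. Apply the proof of Theorem 1 and Markov's inequality. If $c_0$ is small enough, the run with $k^*$ and the right threshold has error at most $\delta'$ with probability at least 0.97. By a Chernoff bound, its output then fails the test with probability at most $e^{-\delta's'/3}$.

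We now bound the chance that a bad set passes earlier. There are $J=O(s\sqrt N)$ runs for each doubling of $k$. A set that misses more than $4\delta'$ of the volume of $C$ passes with probability at most $e^{-\delta's'/2}$. We use this bound for the $O(J)$ runs with $\mathrm{Vol}(C)/32<k\le k^*$.

If $k\le2^{-i}\mathrm{Vol}(C)$ with $i\ge5$, a set that meets the volume condition contains each fresh seed with probability at most $2^{1-i}$. It contains half of them with probability at most $2^{(3-i)s'/2}$. Summing over $i$, all these failure probabilities total $O(Je^{-\delta's'/3})$. This is below 0.07 for some $s'=O(\delta^{-1}\log(2N/\delta))$.

When nothing fails, the output has volume at most $(1+3\delta')\mathrm{Vol}(C)$ and misses at most $4\delta'\mathrm{Vol}(C)$ of $C$. Its error is at most $11\delta'\le\delta$. □

### 4.2 Exact recovery by post-processing

Section 3.1 shows that small self-contained parts of a community can be missed. When there are no such parts, the remaining errors can be corrected. The argument is a semidefinite version of the distance bound for expander codes [19].

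**Theorem 4.** *Suppose that $C$ has a backbone of defect 0, each of whose connected components has volume at least $\mathrm{Vol}(C)/r$ and at most one eigenvalue above $\mu$. Given $\alpha,\gamma,\epsilon,r$ and $O(r^2\gamma^{-2}\epsilon^{-4})$ seeds, an algorithm with probability at least 0.9 returns exactly $C$, in time polynomial in $\mathrm{Vol}(C)$, $r$ and $1/\epsilon$.*

Every $(1,0)$-community satisfies the hypothesis with $r=1$. Indeed, each component of its backbone has an eigenvalue at least $\alpha>\mu$, so there is only one component.

*Proof.* Put $L=r/\epsilon$ and $\delta=\epsilon/(8L)$. The backbone has at most $r$ components, so $C$ is an $(r,0)$-community. Theorem 3 gives a set $X$ with error at most $\delta$, using the stated number of seeds. Let $k=2\mathrm{Vol}(X)$, so that $\mathrm{Vol}(C)\le k\le3\mathrm{Vol}(C)$.

We first bound the backbone. On a component $W$, the matrix $G_W=H-\mu D$ has at most one positive eigenvalue. The vector $z=G_W1$ satisfies $\epsilon d(u)\le z_u\le d(u)$, so $1^{\mathsf T}G_W1\ge\epsilon\mathrm{Vol}(W)>0$. The form $G_W$ is not positive definite on any plane containing $1$. Hence $(x^{\mathsf T}G_Wx)(1^{\mathsf T}G_W1)\le(x^{\mathsf T}z)^2$ for all $x$. Combining the components, there is a matrix $Z$ on $C$ with
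$$H\preceq\mu D+Z,\qquad 0\le Z_{uv}\le\frac{L\,d(u)d(v)}{\mathrm{Vol}(C)}.\tag{4}$$

Next we find a candidate set containing all of $C$. If $C\setminus X$ is nonempty, apply (4) and Cauchy–Schwarz to its nonnegative top eigenvector. This gives $\lambda(C\setminus X)\le\mu+L\delta<\nu$. By Lemma 5 every $v\in C$ is good, so $C_v$ meets $X$. Thus $v$ is close to a vertex of $X$. Let $U$ consist of $X$ and the supports of the truncated walks from all its vertices. Then $C\subseteq U$.

Put $\kappa=\epsilon/(16(k+L))$ and $\bar Y_{uv}=1-p_u-p_v+Y_{uv}$. Minimize $\sum_ud(u)p_u$ over pairs $(p,Y)$ on $U$ that satisfy (1) and, for every $u\in U$,
$$\sum_{v\in U}A_{uv}(p_v-Y_{uv})\le(\alpha-\gamma)d(u)(1-p_u)+\kappa,\qquad \sum_{v\in X}d(v)\bar Y_{uv}\le\delta k(1-p_u)+\kappa .\tag{5}$$
The point $p=1_C$, $Y=pp^{\mathsf T}$ is feasible, with slack $\kappa$ in (5). Mixing it with a small amount of the point given by independent fair coins shows that the feasible set contains a ball of inverse polynomial radius. So in polynomial time we find a feasible point with objective value at most $\mathrm{Vol}(C)+1/8$.

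Let $E=\sum_{u\in C}d(u)(1-p_u)$ at this point. By (1), the matrix $\bar Y=Y-pp^{\mathsf T}+(1-p)(1-p)^{\mathsf T}$ is positive semidefinite, and $0\le\bar Y_{uv}\le1-p_u=\bar Y_{uu}$. For $u\in C$, the first constraint in (5) gives
$$\sum_vH_{uv}\bar Y_{uv}=(1-p_u)H(u,C)-\sum_vH_{uv}(p_v-Y_{uv})\ge\gamma d(u)(1-p_u)-\kappa .$$
The second constraint, with $\mathrm{Vol}(C\setminus X)\le\delta\,\mathrm{Vol}(C)$, gives
$$\sum_{v\in C}d(v)\bar Y_{uv}\le4\delta\,\mathrm{Vol}(C)(1-p_u)+\kappa .$$
Summing over $u\in C$ and using (4), we obtain
$$\gamma E-k\kappa\le H\bullet\bar Y\le(\mu+4L\delta)E+L\kappa .$$
Since $\gamma\ge\mu+\epsilon$ and $4L\delta=\epsilon/2$, it follows that $E\le2(k+L)\kappa/\epsilon=1/8$. The bound on the objective then gives $\sum_{u\in U\setminus C}d(u)p_u\le1/4$. Therefore $C=\{u\in U:p_u\ge1/2\}$. □
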